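\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}^2_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Quasi-Polynomial Approximation Scheme for\\ High Dimensional Wasserstein Alignment of Diffuse Data}
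\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein alignment asks for a rigid transformation that minimizes the Wasserstein distance between two weighted sets of at most $n$ points in $\R^d$. The known algorithms with a worst-case multiplicative guarantee guess about $d$ matched pairs and take $n^{\Omega(d)}$ time. We show that $O(\log n)$ pairs suffice in every dimension, provided that one of the two sets is \emph{diffuse}. This condition can be checked in polynomial time, and the other set is arbitrary.

For sets of equal total weight and any fixed $\epsilon>0$, we obtain a $(1+\epsilon)$-approximation in $n^{O(\kappa\log n)}\poly(d)$ time, where $\kappa$ is a kurtosis parameter of one set. If that set is a sample of at least $C_\epsilon d$ points from a log-concave distribution with any covariance, then $n^{O(\log n)}\poly(d)$ time suffices with probability $0.99$. Under the Exponential Time Hypothesis, the exponent $\kappa\log n$ is nearly optimal when $\kappa$ is a large constant or a power of $\log n$, even for constant-factor approximation. For robust alignment, where only a fixed fraction of the mass is matched, we give a constant-factor approximation in $n^{O(\log n)}\poly(d)$ time when one set has little mass in every thin slab.
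\end{abstract}

\section{Introduction}
\label{sec-intro}

Two point sets often describe the same objects in unrelated coordinate systems. To compare them, one looks for a rigid transformation of one set that minimizes its Wasserstein distance to the other. This problem is called \emph{Wasserstein alignment}, or \emph{Wasserstein Procrustes}. It comes from shape matching~\cite{CG99}, and it is now also used in dimensions from tens to hundreds.

\begin{itemize}
\item Word embeddings of two languages can be aligned to produce a dictionary~\cite{GJB19}. In experiments, a few dozen known word pairs are enough to start the alignment, although the dimension is much larger~\cite{ALA17}.
\item Protein interaction networks can be matched by embedding them in Euclidean space and aligning the embedded sets~\cite{LDCX17}.
\end{itemize}

Ding, Liu and Ye~\cite{DLY22} point out the main obstacle. It takes about $d$ points to determine a rigid transformation of $\R^d$, and trying all choices costs $n^{\Omega(d)}$ time. They ask whether a reasonable assumption on the data removes this obstacle. Their own assumption is a small doubling dimension $\rho$. They compress each set to $(2/\epsilon)^\rho$ points, at an additive error proportional to $\epsilon$ times the squared diameter, and pass the result to another alignment algorithm. This leaves open how to approximate the optimum. It also gives no compression when the data really is high dimensional, as for a standard Gaussian sample with $d\gg\log n$. We therefore study the following form of their question.

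\medskip
\emph{For which data can an alignment be found, up to a factor $1+\epsilon$, from a number of matched pairs that does not depend on the dimension?}
\medskip

We call a set $A$ \emph{diffuse} if the difference between any two of its points is visible from a sizeable part of $A$ (Definition~\ref{def-diffuse}). A convenient sufficient condition is that a kurtosis parameter $\kappa(A)$ is bounded. Our results are as follows. In the first three, the second set $B$ is arbitrary and may depend on $A$.

\begin{enumerate}
\item \textbf{Few pairs determine the alignment.} Let the total weights be equal. From $O(\kappa(A)\epsilon^{-8}\log n)$ random pairs of an optimal flow, a $(1+\epsilon)$-approximate alignment can be computed in polynomial time, with probability at least $2/3$ (Theorem~\ref{the-seed}).
\item \textbf{An approximation scheme.} If no pairs are given, the same ratio is achieved deterministically in $n^{O(\kappa(A)\epsilon^{-8}\log n)}\poly(d)$ time (Theorem~\ref{the-qptas}). If $A$ is a log-concave sample of size at least $C_\epsilon d$, then $n^{O_\epsilon(\log n)}\poly(d)$ time suffices with probability $0.99$ (Corollary~\ref{cor-lc}). There is no additive error, and no eigenvalue gap or bound on the condition number is needed.
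\item \textbf{Outliers.} Suppose that only a fixed fraction of each set is to be matched. If $A$ has little mass in every thin slab, a constant-factor approximation can be found in $n^{O(\log n)}\poly(d)$ time, with no loss in the matched fraction (Theorem~\ref{the-robust}).
\item \textbf{A matching lower bound.} Assume the Exponential Time Hypothesis (ETH), and fix $b\geq0$. On inputs of kurtosis at most $K\log^b n$, with $K$ a large constant depending on the desired ratio, our exponent $O(\log^{1+b}n)$ cannot be lowered to $O(\log^{1+b-\delta}n)$ for any $\delta>0$ (Theorem~\ref{the-lower}).
\end{enumerate}

Section~\ref{sec-pre} gives the definitions, Section~\ref{sec-prior} reviews earlier work, and Section~\ref{sec-over} explains the method. Section~\ref{sec-alg} contains the algorithms and their analysis. Section~\ref{sec-time} proves the lower bound.

\subsection{Preliminaries}
\label{sec-pre}

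Let $A=\{a_1,\dots,a_{n_1}\}$ and $B=\{b_1,\dots,b_{n_2}\}$ be subsets of $\R^d$ with positive weights $\alpha_i$ and $\beta_j$, and total weights $W_A$ and $W_B$. Assume $n_1\geq2$, and let $n=\max\{n_1,n_2\}$. The normalized weights define probability distributions $\mu$ on $A$ and $\nu$ on $B$, with covariance matrices $\Sigma_A$ and $\Sigma_B$. Negative powers of these matrices are taken on their ranges. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

\begin{definition}[\textbf{Fractional Wasserstein distance}]
Let $\lambda\in(0,1]$ and $W=\lambda\min\{W_A,W_B\}$. A \emph{flow} is a nonnegative matrix $(f_{ij})$ with row sums at most $\alpha_i$, column sums at most $\beta_j$, and total $W$. We set
\[
\W(A,B,\lambda)=\min_{(f_{ij})}\frac1W\sum_{i,j}f_{ij}\|a_i-b_j\|^2,\qquad \W(A,B)=\W(A,B,1).
\]
\end{definition}

\begin{definition}[\textbf{Wasserstein alignment}]
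A \emph{rigid transformation} is a map $\T(y)=Ry+t$ with $R$ orthogonal. Let $\OPT=\min_\T\W(A,\T(B),\lambda)$. A \emph{$C$-approximation} is a rigid transformation of value at most $C\cdot\OPT$. An instance is \emph{balanced} if $W_A=W_B$ and $\lambda=1$.
\end{definition}

To state our assumption, translate $A$ to have mean zero and put
\[
K_A(x,z)=x^T\Sigma_A^{-1/2}z .
\]
For equal weights, $K_A$ is a multiple of the positive semidefinite square root of the Gram matrix. For distinct $a,a'\in A$, let
\begin{equation}
\xi_{a,a'}(z)=\frac{K_A(a,z)-K_A(a',z)}{\|a-a'\|},\qquad\text{so that}\qquad \E_{z\sim\mu}\,\xi_{a,a'}(z)^2=1.
\label{eq-xi}
\end{equation}
Thus a random point of $A$ gives an unbiased estimate of every squared distance in $A$. We require that this estimate does not rely on rare points.

\begin{definition}[\textbf{Diffuse set}]
\label{def-diffuse}
Let $\tau>0$ and $\eta\in(0,1)$. The set $A$ is \emph{$(\tau,\eta)$-diffuse} if
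\[
\E_{z\sim\mu}\min\{\xi_{a,a'}(z)^2,\tau\}\geq 1-\eta\qquad\text{for all distinct }a,a'\in A .
\]
The \emph{kurtosis} of $A$ is $\kappa(A)=\max_{a\neq a'}\E_{z\sim\mu}\,\xi_{a,a'}(z)^4$.
\end{definition}

\begin{remark}
\label{rem-kurt}
\textbf{(1)} Since $\xi^2-\min\{\xi^2,\tau\}\leq\xi^4/\tau$, every set $A$ is $(\kappa(A)/\eta,\eta)$-diffuse for all $\eta\in(0,1)$.
\textbf{(2)} The definition involves only $n^2$ directions, so it can be checked in polynomial time.
\textbf{(3)} We work with real arithmetic and do not track bit precision. Singular value decompositions, linear programs and convex quadratic programs count as polynomial-time operations.
\end{remark}

\subsection{Related Works}
\label{sec-prior}

\textbf{Geometric alignment.} The standard heuristic alternates between the flow and the transformation~\cite{CG99}, and may stop at a local optimum. Multiplicative guarantees are known in the plane~\cite{CGKR08} and in fixed dimension~\cite{KV05,DX17}. Jubran {\em et al.}~\cite{JMKF21} obtain the ratio $(1+\sqrt2)^{2d}$ for squared distances in $n^{O(d)}$ time, by enumerating $d$ matched pairs. In high dimensions there are recovery results for a planted model, where $A$ is Gaussian and $B$ is a rotated copy with independent Gaussian noise~\cite{EGMM24}. In that model, Niu, Schramm and Xu~\cite{NSX26} recover the matching in polynomial time when the dimension is at least polylogarithmic and the correlation exceeds an explicit constant. Our scheme is slower, but it approximates the objective for every $B$.

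\textbf{Exhaustive sampling.} Guessing the images of a logarithmic sample is a classical technique. Babai used it for strongly regular graphs~\cite{Bab80}, and diffuseness resembles his condition that every pair of vertices is distinguished by many others. Arora, Frieze and Kaplan~\cite{AFK02} used it for quadratic assignment with bounded coefficients. Dahan {\em et al.}~\cite{DGNN26} recently replaced the logarithm in that result by a VC dimension. Both quadratic assignment results have additive error, so they give no ratio when the optimum is small. Refining a rough solution to obtain a multiplicative guarantee is known for dense constraint problems over small alphabets~\cite{KS09}.

\textbf{Other tools.} The square root of the Gram matrix is used heuristically for alignment in~\cite{ALA18}, and similarities to a few matched points are used in~\cite{MMF23}. Inequality~\eqref{eq-ay} below is the Araki--Yamagami inequality~\cite{AY81}, for which we include a short proof. Our treatment of outliers adapts a subspace filter from robust statistics~\cite{DKKLT21}. Our lower bound combines birthday repetition~\cite{AIM14} with parity gadgets in the style of~\cite{CFI92,OWWZ14}.

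\subsection{Overview of The Alignment Procedure}
\label{sec-over}

Until Section~\ref{sec-robust}, all instances are balanced. The optimal translation then matches the two means, so we center both sets. A normalized flow is a \emph{coupling} $\pi$, that is, a distribution of pairs $(x,y)$ with marginals $\mu$ and $\nu$. Let
\[
V=\tr\Sigma_A+\tr\Sigma_B,\qquad M_\pi=\E_\pi\,xy^T,\qquad N_\pi=\Sigma_A^{-1/4}M_\pi\Sigma_B^{-1/4}.
\]
For an orthogonal matrix $R$ we have
\begin{equation}
\cost(\pi,R):=\E_\pi\|x-Ry\|^2=V-2\ip{R}{M_\pi}.
\label{eq-cost}
\end{equation}
The best $R$ for a given $\pi$ comes from a singular value decomposition of $M_\pi$~\cite{Sch66}. We call this the \emph{Procrustes step}. Define $K_B$ in the same way as $K_A$. For couplings $\pi$ and $\pi'$, let
\[
L(\pi,\pi')=\E\big(K_A(x,x')-K_B(y,y')\big)^2,
\]
where $(x,y)\sim\pi$ and $(x',y')\sim\pi'$ are independent.

\begin{lemma}
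\label{lem-basic}
For all couplings $\pi,\pi'$, every $d\times d$ matrix $Z$ and every orthogonal $R$,
\begin{align}
L(\pi,\pi')&=V-2\ip{N_\pi}{N_{\pi'}},\label{eq-L}\\
\ip{Z}{M_\pi-M_{\pi'}}&\leq\big(\E_\mu\|Z^Tx\|^2\cdot\E_\nu\|Zy\|^2\big)^{1/4}\,\|N_\pi-N_{\pi'}\|_F,\label{eq-dual}\\
L(\pi,\pi)&\leq 2\,\cost(\pi,R).\label{eq-ay}
\end{align}
\end{lemma}
\begin{proof}
We have $\E K_A(x,x')^2=\tr\Sigma_A$ and $\E K_B(y,y')^2=\tr\Sigma_B$. The product $K_A(x,x')K_B(y,y')$ is the inner product of $\Sigma_A^{-1/4}xy^T\Sigma_B^{-1/4}$ and $\Sigma_A^{-1/4}x'y'^T\Sigma_B^{-1/4}$. This gives~\eqref{eq-L}.

The points of $A$ and $B$ lie in the ranges of $\Sigma_A$ and $\Sigma_B$. Hence $\ip{Z}{M_\pi}=\ip{\Sigma_A^{1/4}Z\Sigma_B^{1/4}}{N_\pi}$. By Cauchy--Schwarz,
\[
\|\Sigma_A^{1/4}Z\Sigma_B^{1/4}\|_F^2=\ip{\Sigma_A^{1/2}Z}{Z\Sigma_B^{1/2}}\leq\big(\E_\mu\|Z^Tx\|^2\cdot\E_\nu\|Zy\|^2\big)^{1/2}.
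\]
A second application of Cauchy--Schwarz gives~\eqref{eq-dual}. For $Z=R$ the last bound is at most $V/2$, so $2\ip{R}{M_\pi}\leq V/2+\|N_\pi\|_F^2$. Together with~\eqref{eq-cost} and~\eqref{eq-L}, this is~\eqref{eq-ay}.
\end{proof}

Let $\pi^*$ be a good coupling, and call a random pair drawn from it a \emph{seed}. A Procrustes step on $k\ll d$ seeds leaves the rotation undetermined in most directions. We therefore use the seeds to find a coupling of all the points, and compute the rotation last. This takes two stages.

In the first stage, the values of $K_A$ and $K_B$ at the seeds serve as $k$ common coordinates for both sets. They do not depend on the unknown rotation. Optimal transport in these coordinates gives a constant-factor approximation.

In the second stage, we do not minimize the alignment cost, which is concave in $\pi$. We minimize the convex function $\|N_\pi-N_{\pi^*}\|_F^2$. Up to a constant, its only unknown part is linear in $\pi$, and by~\eqref{eq-L} this part can be estimated from seeds. We estimate its change relative to the first coupling, which makes the error proportional to the optimal cost. Finally, \eqref{eq-dual} converts an accurate $N_\pi$ into an accurate rotation, whatever the spectra of the two sets are.

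\section{The Algorithm and Analysis}
\label{sec-alg}

Let $A$ be $(\tau,\eta)$-diffuse. Fix any coupling $\pi^*$, let $R^*$ be a best orthogonal matrix for it, and put $\omega^2=\cost(\pi^*,R^*)$. The seeds are independent samples from $\pi^*$. For $x\in A$ and $y\in B$, define two functions of a seed $q=(x',y')$:
\[
f_x(q)=K_A(x,x'),\qquad g_y(q)=K_B(y,y').
\]
Write $\ip{\cdot}{\cdot}_*$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\pi^*)$. By~\eqref{eq-xi} and the definition of $L$,
\begin{equation}
\|f_x-f_{x_0}\|_*=\|x-x_0\|,\qquad \E_{\pi}\|f_x-g_y\|_*^2=L(\pi,\pi^*).
\label{eq-iso}
\end{equation}

\textbf{The first stage.} Take $k_1=\lceil 8\tau(1-\eta)^{-1}\ln(10n^2)\rceil$ seeds. Let $\|f\|_{\rm s}^2$ denote the average of $f^2$ over them. Compute a coupling $\pi_0$ that minimizes $\E_\pi\|f_x-g_y\|_{\rm s}^2$.

Let $\Gamma$ be the set of distributions of triples $(x,x_0,y)\in A\times A\times B$ with $x\sim\mu$ and $(x_0,y)\sim\pi_0$. An element $\gamma\in\Gamma$ gives each $y$ a new partner $x$ in place of its old partner $x_0$. Let $\pi_\gamma$ be the law of $(x,y)$, and let $D(\gamma)=\E_\gamma\|x-x_0\|^2$. By drawing $x$ and $x_0$ independently given $y$, we obtain $\gamma^*\in\Gamma$ with $\pi_{\gamma^*}=\pi^*$.

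\begin{lemma}
\label{lem-one}
With probability at least $0.8$, we have $D(\gamma^*)\leq160\,\omega^2/(1-\eta)$.
\end{lemma}
\begin{proof}
For distinct $x,x_0\in A$, the variable $\min\{\xi_{x,x_0}^2,\tau\}/\tau$ lies in $[0,1]$ and has mean at least $(1-\eta)/\tau$. By the Chernoff bound, its average over the seeds is below half its mean with probability at most $\exp(-k_1(1-\eta)/(8\tau))\leq1/(10n^2)$. So with probability at least $0.9$,
\begin{equation}
\|f_x-f_{x_0}\|_{\rm s}^2\geq\frac{1-\eta}{2}\|x-x_0\|^2\qquad\text{for all }x,x_0\in A.
\label{eq-noncontract}
\end{equation}
The expectation of $\E_{\pi^*}\|f_x-g_y\|_{\rm s}^2$ over the seeds is $L(\pi^*,\pi^*)$, which is at most $2\omega^2$ by~\eqref{eq-ay}. By Markov's inequality, this quantity is at most $20\omega^2$ with probability at least $0.9$. The same bound then holds for the minimizer $\pi_0$. Hence
\[
\E_{\gamma^*}\|f_x-f_{x_0}\|_{\rm s}^2\leq2\,\E_{\pi^*}\|f_x-g_y\|_{\rm s}^2+2\,\E_{\pi_0}\|f_{x_0}-g_y\|_{\rm s}^2\leq80\omega^2 .
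\]
The lemma now follows from~\eqref{eq-noncontract}.
\end{proof}

\textbf{The second stage.} Assume $\eta\leq1/2$, and put $\delta=2\sqrt\eta$. For each triple $(x,x_0,y)$, let
\[
u=f_x-f_{x_0},\qquad e=f_{x_0}-g_y .
\]
Both functions can be evaluated at any seed. The function $e$ may have heavy tails, because $B$ is arbitrary. We can nevertheless estimate $\ip{u}{e}_*$.

\begin{lemma}
\label{lem-est}
From $k_2=O(\tau\eta^{-1}\log n)$ further seeds, we can compute numbers $h=h(x,x_0,y)$ such that, with probability at least $0.9$, all triples satisfy
\[
|h-\ip{u}{e}_*|\leq\delta\,\|u\|_*\|e\|_* .
\]
\end{lemma}
\begin{proof}
The norm $\|u\|_*=\|x-x_0\|$ is known. Let $\bar u$ be $u$ clipped to the interval $[-\sqrt\tau\|u\|_*,\sqrt\tau\|u\|_*]$. Pointwise we have $(u-\bar u)^2\leq u^2-\bar u^2$. So diffuseness gives $\|u-\bar u\|_*^2\leq\eta\|u\|_*^2$, and therefore
\[
|\ip{u}{e}_*-\ip{\bar u}{e}_*|\leq\sqrt\eta\,\|u\|_*\|e\|_* .
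\]
The variable $\bar ue$ has variance at most $\tau\|u\|_*^2\|e\|_*^2$. By Chebyshev's inequality, its average over $\lceil4\tau/\eta\rceil$ seeds is within $\sqrt\eta\,\|u\|_*\|e\|_*$ of $\ip{\bar u}{e}_*$ with probability at least $3/4$. Let $h$ be the median of $r$ independent such averages, where $r$ is the least odd integer with $r\geq8\ln(10n^3)$. By Hoeffding's inequality, the median violates the same bound with probability at most $\exp(-r/8)$. A union bound over the at most $n^3$ triples completes the proof.
\end{proof}

Let $\hat\gamma$ minimize the function
\begin{equation}
\Phi(\gamma)=\|N_{\pi_\gamma}\|_F^2+(1+2\delta)D(\gamma)+2\,\E_\gamma h
\label{eq-qp}
\end{equation}
over $\Gamma$, and let $\hat\pi=\pi_{\hat\gamma}$. The matrix $N_{\pi_\gamma}$ is linear in $\gamma$. So this is a convex quadratic program with at most $n^3$ variables.

\begin{lemma}
\label{lem-two}
If the events of Lemmas~\ref{lem-one} and~\ref{lem-est} hold, then
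\[
\|N_{\hat\pi}-N_{\pi^*}\|_F\leq42\sqrt\delta\,\omega\qquad\text{and}\qquad\cost(\hat\pi,R^*)\leq(61\omega)^2 .
\]
\end{lemma}
\begin{proof}
Since $\eta\leq1/2$, we have $D(\gamma^*)\leq320\omega^2\leq(18\omega)^2$. The number $S=\E_\gamma\|e\|_*^2$ is the same for all $\gamma\in\Gamma$, because $e$ depends only on $(x_0,y)$. Write $e=(f_x-g_y)-u$ and take $\gamma=\gamma^*$. By the triangle inequality, \eqref{eq-iso} and~\eqref{eq-ay},
\[
\sqrt S\leq\sqrt{L(\pi^*,\pi^*)}+\sqrt{D(\gamma^*)}\leq20\omega .
\]
Define $\Psi(\gamma)=\|N_{\pi_\gamma}\|_F^2+D(\gamma)+2\,\E_\gamma\ip{u}{e}_*$. By~\eqref{eq-L} and~\eqref{eq-iso},
\[
V-2\ip{N_{\pi_\gamma}}{N_{\pi^*}}=\E_\gamma\|u+e\|_*^2=D(\gamma)+2\,\E_\gamma\ip{u}{e}_*+S .
\]
So $\Psi(\gamma)$ differs from $\|N_{\pi_\gamma}-N_{\pi^*}\|_F^2$ by a constant, that is,
\begin{equation}
\Psi(\gamma)-\Psi(\gamma^*)=\|N_{\pi_\gamma}-N_{\pi^*}\|_F^2 .
\label{eq-psi}
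\end{equation}
Lemma~\ref{lem-est} gives $2\,\E_\gamma|h-\ip{u}{e}_*|\leq\delta(D(\gamma)+S)$ for every $\gamma\in\Gamma$. Therefore
\[
\Psi(\hat\gamma)+\delta D(\hat\gamma)-\delta S\leq\Phi(\hat\gamma)\leq\Phi(\gamma^*)\leq\Psi(\gamma^*)+3\delta D(\gamma^*)+\delta S .
\]
With~\eqref{eq-psi}, this yields
\[
\|N_{\hat\pi}-N_{\pi^*}\|_F^2+\delta D(\hat\gamma)\leq\delta\big(3D(\gamma^*)+2S\big)\leq1760\,\delta\omega^2\leq\delta(42\omega)^2 .
\]
This proves the first bound, and also $D(\hat\gamma)\leq(42\omega)^2$. Two more triangle inequalities give
\[
\sqrt{\cost(\hat\pi,R^*)}\leq\sqrt{D(\hat\gamma)}+\sqrt{\cost(\pi_0,R^*)}\leq\sqrt{D(\hat\gamma)}+\sqrt{D(\gamma^*)}+\omega\leq61\omega .\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{Alignment from Seeds}
\label{alg-seed}
\begin{algorithmic}[1]
\REQUIRE A balanced instance $(A,B)$, where $A$ is $(\tau,\eta)$-diffuse with $\eta\leq1/2$; a list of $k_1+k_2$ seeds.
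\ENSURE A rigid transformation $\hat\T$.
\STATE Center both sets, and compute $K_A$ and $K_B$.
\STATE Compute the coupling $\pi_0$ from the first $k_1$ seeds.
\STATE Compute the estimates $h$ of Lemma~\ref{lem-est} from the other $k_2$ seeds.
\STATE Minimize~\eqref{eq-qp} over $\Gamma$ to obtain $\hat\pi$.
\STATE Apply the Procrustes step to $\hat\pi$ to obtain $\hat R$. Return $\hat R$, with the translation that matches the means.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{the-seed}
Let $(A,B)$ be a balanced instance, where $A$ is $(\tau,\eta)$-diffuse with $\eta\leq1/2$. Let $\pi^*$ be any coupling. Given $O(\tau\eta^{-1}\log n)$ independent samples from $\pi^*$, Algorithm~\ref{alg-seed} runs in time polynomial in $n$, $d$ and the number of samples. With probability at least $2/3$, its output satisfies
\[
\W\big(A,\hat\T(B)\big)\leq\big(1+O(\eta^{1/4})\big)\min_R\cost(\pi^*,R).
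\]
\end{theorem}
\begin{proof}
The events of Lemmas~\ref{lem-one} and~\ref{lem-est} hold together with probability at least $0.7$. Assume that they do, and let $Z=R^*-\hat R$. Since $\hat R$ is optimal for $\hat\pi$, we have $\ip{Z}{M_{\hat\pi}}\leq0$. By Lemma~\ref{lem-two}, both $R^*$ and $\hat R$ have cost at most $(61\omega)^2$ under $\hat\pi$. For every pair $(x,y)$, each of $\|Zy\|$ and $\|Z^Tx\|$ is at most $\|x-R^*y\|+\|x-\hat Ry\|$. Taking mean squares under $\hat\pi$ gives
\[
\E_\nu\|Zy\|^2\leq(122\omega)^2,\qquad\E_\mu\|Z^Tx\|^2\leq(122\omega)^2 .
\]
Now~\eqref{eq-cost}, \eqref{eq-dual} and Lemma~\ref{lem-two} imply
\[
\cost(\pi^*,\hat R)-\omega^2=2\ip{Z}{M_{\pi^*}}\leq2\ip{Z}{M_{\pi^*}-M_{\hat\pi}}\leq2\cdot122\omega\cdot42\sqrt\delta\,\omega=O(\eta^{1/4})\,\omega^2 .
\]
Finally, $\W(A,\hat\T(B))\leq\cost(\pi^*,\hat R)$.
\end{proof}

\subsection{Extension I: When The Seeds Are Not Given}

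The number of seeds is small enough that we can try all of them.

\begin{theorem}
\label{the-qptas}
There is an absolute constant $c>0$ such that the following holds for every $\epsilon\in(0,1)$. For a balanced instance in which $A$ is $(\tau,c\epsilon^4)$-diffuse, a $(1+\epsilon)$-approximation can be computed deterministically in
\[
n^{O(\tau\epsilon^{-4}\log n)}\poly(d)
\]
time. In particular, $n^{O(\kappa(A)\epsilon^{-8}\log n)}\poly(d)$ time suffices for every balanced instance.
\end{theorem}
\begin{proof}
Choose $c\leq1/2$ so that the factor in Theorem~\ref{the-seed} is at most $1+\epsilon$ for $\eta=c\epsilon^4$. Run Algorithm~\ref{alg-seed} on each of the at most $n^{2(k_1+k_2)}$ lists of pairs. Evaluate each output by a transport computation, and keep the best. By Theorem~\ref{the-seed}, applied to an optimal coupling, at least one list yields a $(1+\epsilon)$-approximation. The last statement follows from Remark~\ref{rem-kurt}.
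\end{proof}

\subsection{Extension II: Log-concave Samples}

We now show that a sample of size linear in $d$ is already diffuse. We use a theorem of Srivastava and Vershynin~\cite[Theorem~1.1 and Section~1.4]{SV13}. It provides an absolute constant $C'$ with the following property. Let $X_1,\dots,X_m$ be independent samples from a log-concave distribution on $\R^d$ with mean zero and covariance $I$. If $\zeta\in(0,1)$ and $m\geq C'd/\zeta^3$, then $\frac1m\sum_iX_iX_i^T-I$ has expected operator norm at most $\zeta$.

\begin{proposition}
\label{pro-lc}
There is an absolute constant $C$ such that the following holds for every $\eta\in(0,1)$. Let $A$ consist of $n_1\geq Cd/\eta^3$ equally weighted independent samples from a log-concave density on $\R^d$. Then $A$ is $(C\ln^2(2/\eta),\eta)$-diffuse with probability at least $0.99$.
\end{proposition}
\begin{proof}
Each $\xi_{a,a'}$ is an affine function with mean $0$ and variance $1$ on $A$. We prove the required inequality for all such affine functions. This stronger statement is invariant under invertible affine maps. So we may assume that the density has mean zero and covariance $I$.

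Let $\zeta=\eta/8$. One-dimensional log-concave distributions have exponential tails. Hence there is $\tau_0=O(\ln^2(2/\eta))$ such that the function $\psi(t)=\min\{t^2,\tau_0\}$ satisfies $\E\psi(\ip{v}{X})\geq1-\zeta$ for every unit vector $v$. This function is $2\sqrt{\tau_0}$-Lipschitz and vanishes at $0$. So symmetrization and the contraction inequality~\cite{LT91} give
\[
\E\sup_{\|v\|=1}\Big|\frac1{n_1}\sum_i\psi(\ip{v}{X_i})-\E\psi(\ip{v}{X})\Big|\leq8\sqrt{\tau_0d/n_1}.
\]
The sample mean $\bar X$ satisfies $\E\|\bar X\|\leq\sqrt{d/n_1}$. For large $C$, Markov's inequality shows that three bounds hold together with probability at least $0.99$: the supremum above is at most $\zeta$, $2\sqrt{\tau_0}\|\bar X\|\leq\zeta$, and $\frac1{n_1}\sum_iX_iX_i^T\preceq(1+\zeta)I$.

Fix a unit vector $v$. Put $t_i=\ip{v}{X_i-\bar X}$ and $s^2=\frac1{n_1}\sum_it_i^2$. The three bounds give
\[
\frac12\leq1-3\zeta\leq\frac1{n_1}\sum_i\psi(t_i)\leq s^2\leq1+\zeta .
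\]
Therefore $\frac1{n_1}\sum_i\min\{t_i^2/s^2,2\tau_0\}\geq(1-3\zeta)/(1+\zeta)\geq1-\eta$.
\end{proof}

Combining this with Theorem~\ref{the-qptas} gives the following.

\begin{corollary}
\label{cor-lc}
Let $\epsilon\in(0,1)$, and let $A$ be an equally weighted log-concave sample of size at least $Cd/\epsilon^{12}$, for a large absolute constant $C$. With probability at least $0.99$ over $A$, every balanced instance $(A,B)$ can be approximated within $1+\epsilon$ in $n^{O(\epsilon^{-4}\ln^2(2/\epsilon)\log n)}\poly(d)$ time.
\end{corollary}

\subsection{Extension III: Robust Alignment with Outliers}
\label{sec-robust}

We now allow any $\lambda\in(0,1]$ and unequal total weights. Put
\[
p=\lambda\cdot\frac{\min\{W_A,W_B\}}{\max\{W_A,W_B\}}.
\]
Every normalized flow is a probability distribution on $A\times B$ with marginals at most $\mu/p$ and $\nu/p$. The covariances of the matched parts are unknown, so $K_A$ and $K_B$ can no longer be compared. We use ordinary inner products instead, and we need a different assumption on $A$.

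\begin{theorem}
\label{the-robust}
Let $s^2$ be the largest eigenvalue of $\Sigma_A$, and let $\theta\in(0,1]$. Suppose that
\[
\mu\{x:|\ip{w}{x}-t|\leq\theta s\}\leq p^2/4\qquad\text{for every unit vector $w$ and every $t\in\R$}.
\]
Then, for every $B$, an $O(p^{-7}\theta^{-4})$-approximation of $\min_\T\W(A,\T(B),\lambda)$ can be computed deterministically in $n^{O(\log n)}\poly(d)$ time.
\end{theorem}

\begin{remark}
Let $\sigma\in(0,1]$ and $n_1\geq Cd/p^4$ for a large constant $C$. With probability at least $0.99$, the assumption holds with $\theta=\Omega(p^2\sigma)$ for two kinds of equally weighted sets. The first is a sample from a log-concave density with covariance between $\sigma^2I$ and $I$. The second is \emph{any} set with covariance at most $I$, after independent $\mathcal N(0,\sigma^2I)$ noise is added to its points. In both cases $s=O(1)$, and every one-dimensional projection of a point has density at most $1/\sigma$. So a slab of half-width $p^2\sigma/16$ has expected mass at most $p^2/8$. Slabs have VC dimension $O(d)$, so all their masses are within $p^2/8$ of their expectations.
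\end{remark}

Scale so that $s=1$, and center $A$. To remove the translation, we work with differences. Let $\tilde\mu$ be the law of $u=x-x'$ for independent $x,x'\sim\mu$. Let $\tilde\nu$ be the law of $v=y-y'$ for independent $y,y'\sim\nu$.

\textbf{The filter.} Since $B$ is arbitrary, we first reduce the second moments of $\tilde\nu$. The filter takes an integer $r\in\{0,\dots,d\}$. It maintains weights $\phi(v)\in[0,1]$ on the support of $\tilde\nu$, initially all $1$. Let $S_\phi=\E_{\tilde\nu}[\phi(v)vv^T]$. While $r<d$ and the $(r+1)$-st largest eigenvalue of $S_\phi$ exceeds $16/p^2$, it performs the following round.
\begin{quote}
Let $Q$ project onto the top $r+1$ eigenvectors of $S_\phi$. Let $H$ be the largest value of $\|Qv\|^2$ with $\phi(v)>0$. Multiply each $\phi(v)$ by $1-\|Qv\|^2/H$.
\end{quote}
Each round sets a positive weight to zero, so there are at most $n^2$ rounds. At the end, let $P$ project onto the orthogonal complement of the top $r$ eigenvectors of $S_\phi$. Then $PS_\phi P\preceq16p^{-2}I$.

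Let $\mathcal C$ be the polytope of probability distributions on pairs $(u,v)$ whose marginals are at most $2p^{-2}\tilde\mu$ and $2p^{-2}\phi\tilde\nu$.

\begin{algorithm}[ht]
\caption{Robust Alignment}
\label{alg-robust}
\begin{algorithmic}[1]
\REQUIRE Weighted sets $A,B$, scaled so that $s=1$, and a fraction $\lambda$.
\ENSURE A rigid transformation.
\FOR{each $r\in\{0,\dots,d\}$ and each list of $k=\lceil8\ln(10n^4)\rceil$ pairs of differences $(u_i,v_i)$}
\STATE Run the filter to obtain $P$ and $\mathcal C$. Skip this iteration if $\mathcal C$ is empty.
\STATE Find $\hat\pi\in\mathcal C$ minimizing the expectation of $\frac1k\sum_i\big(\ip{u}{u_i}-\ip{Pv}{Pv_i}\big)^2$.
\STATE Find an orthogonal $\hat R$ minimizing $\E_{\hat\pi}\|u-\hat RPv\|^2$.
\STATE For all $a\in A$ and $b\in B$, evaluate $\W(A,\T(B),\lambda)$ for $\T(y)=\hat R(y-b)+a$.
\ENDFOR
\STATE Return the best transformation evaluated.
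\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{the-robust}]
Algorithm~\ref{alg-robust} has at most $(d+1)n^{4k}$ iterations, and each takes polynomial time. A rigid transformation of $B$ only changes the coordinates in which the algorithm runs. So we may assume that the identity is optimal. Let $\pi^*$ be an optimal normalized flow, and put $\omega^2=\E_{\pi^*}\|x-y\|^2=\OPT$.

Let $\tilde\pi$ be the law of $(u,v)=(x-x',y-y')$ for two independent pairs from $\pi^*$. Its marginals are at most $p^{-2}\tilde\mu$ and $p^{-2}\tilde\nu$, and $\E_{\tilde\pi}\|u-v\|^2\leq2\omega^2$. Also $\E_{\tilde\mu}uu^T\preceq2I$. We consider the iterations with $r=\min\{d,\lfloor\omega^2\rfloor\}$.

\emph{The filter keeps half of $\tilde\pi$.} A round takes place only if $r<d$, and then $\omega^2<r+1$. The round lowers $\E_{\tilde\nu}\phi$ by at least $16(r+1)/(p^2H)$. It lowers $\E_{\tilde\pi}\phi$ by at most
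\[
\frac{\E_{\tilde\pi}\|Qv\|^2}{H}\leq\frac{2\,\E_{\tilde\pi}\|Qu\|^2+4\omega^2}{H}\leq\frac{8(r+1)}{p^2H}.
\]
In total $\E_{\tilde\nu}\phi$ drops by at most $1$. So $\E_{\tilde\pi}\phi\geq1/2$ at the end. The distribution $\pi^\circ=\phi\tilde\pi/\E_{\tilde\pi}\phi$ therefore lies in $\mathcal C$.

For every distribution in $\mathcal C$ and every $w\neq0$, we have
\begin{equation}
\E\,uu^T\preceq4p^{-2}I,\qquad\E\,(Pv)(Pv)^T\preceq32p^{-4}I,\qquad\Pr\big[|\ip{w}{u}|>\theta\|w\|\big]\geq\frac12 .
\label{eq-C}
\end{equation}
For the last bound, condition on $x'$ and apply the assumption on slabs to $\tilde\mu$. Since $I-P$ has rank $r\leq\omega^2$,
\begin{equation}
\E_{\pi^\circ}\|u-Pv\|^2=\E_{\pi^\circ}\|P(u-v)\|^2+\E_{\pi^\circ}\|(I-P)u\|^2\leq4\omega^2+\frac{4r}{p^2}\leq\frac{8\omega^2}{p^2}.
\label{eq-circ}
\end{equation}

\emph{A good list exists.} Draw the $k$ pairs $(u_i,v_i)$ independently from $\pi^\circ$. Each of the following events has probability at least $0.9$:
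\begin{itemize}
\item[(a)] $\frac1k\sum_i\|u_i-Pv_i\|^2\leq80\omega^2/p^2$;
\item[(b)] $\E_{\pi^\circ}\frac1k\sum_i\ip{u-Pv}{u_i}^2\leq320\omega^2/p^4$;
\item[(c)] $\frac1k\sum_i\ip{u-Pv}{u_i}^2\geq\theta^2\|u-Pv\|^2/4$ for each of the at most $n^4$ pairs $(u,v)$.
\end{itemize}
For (a) and (b), use \eqref{eq-C}, \eqref{eq-circ} and Markov's inequality. For (c), use the last bound in~\eqref{eq-C}, Hoeffding's inequality and a union bound. Fix a list with all three properties.

\emph{The output is good.} We have the identity
\[
\ip{u}{u_i}-\ip{Pv}{Pv_i}=\ip{u-Pv}{u_i}+\ip{Pv}{u_i-Pv_i}.
\]
By (a) and~\eqref{eq-C}, the last term has mean square $O(\omega^2/p^6)$, averaged over $i$, under every distribution in $\mathcal C$. With (b), the objective of Step~3 is $O(\omega^2/p^6)$ at $\pi^\circ$, and hence at $\hat\pi$. Applying the identity again, together with (c), gives
\[
\E_{\hat\pi}\|u-Pv\|^2=O(p^{-6}\theta^{-2}\omega^2).
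\]
By the choice of $\hat R$, the same bound holds for $\E_{\hat\pi}\|\hat R^Tu-Pv\|^2$. By the triangle inequality it holds for $\E_{\hat\pi}\|(\hat R^T-I)u\|^2$ as well. The last bound in~\eqref{eq-C} implies $\E_{\hat\pi}uu^T\succeq\theta^2I/2$. Thus $\|\hat R-I\|_F^2=O(p^{-6}\theta^{-4}\omega^2)$.

We now return to the whole flow $\pi^*$. Since $\E_{\pi^*}xx^T\preceq I/p$,
\[
\E_{\pi^*}\|x-\hat Ry\|^2\leq2\omega^2+2\|\hat R-I\|_F^2/p=O(p^{-7}\theta^{-4}\omega^2).
\]
Draw $(a,b)\sim\pi^*$ independently of $(x,y)$. Then $\E\|x-\hat R(y-b)-a\|^2\leq2\,\E_{\pi^*}\|x-\hat Ry\|^2$. So one of the transformations in Step~5 has value $O(p^{-7}\theta^{-4})\OPT$.
\end{proof}

\section{The Time Complexity}
\label{sec-time}

For fixed $\epsilon$ and $\kappa(A)=O(\log^bn)$, Theorem~\ref{the-qptas} takes $n^{O(\log^{1+b}n)}\poly(d)$ time. We show that the power $1+b$ is optimal. The case $b=0$ rules out polynomial time for bounded kurtosis. We use ETH in its sparsified form~\cite{IPZ01}: 3SAT formulas $\varphi$ with $|\varphi|$ clauses cannot be decided in $2^{o(|\varphi|)}$ time.

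\begin{theorem}
\label{the-lower}
Assume ETH, and let $C\geq1$ and $b\geq0$. There is a constant $K$ such that, for every $\delta\in(0,1)$, no deterministic algorithm computes a $C$-approximation in $n^{O(\log^{1+b-\delta}n)}$ time on all balanced instances with $\kappa(A),\kappa(B)\leq K\log^bn$. This holds even for two unit-weight sets of $n$ points in dimension $d=O(\log^{2+b}n)$.
\end{theorem}

\textbf{The source problem.} Let $\zeta\in(0,1/2]$ be a rational constant, to be chosen later. We use the almost-linear-size form of H{\aa}stad's theorem~\cite{Has01}, due to Moshkovitz and Raz~\cite{MR10}. It reduces a formula $\varphi$, in polynomial time, to $|\varphi|^{1+o(1)}$ equations of the form $\sigma_i\sigma_j\sigma_l=\pm1$ in variables with values $\pm1$. If $\varphi$ is satisfiable, some assignment violates at most a $\zeta^2$ fraction of the equations. Otherwise every assignment violates at least $1/4$ of them.

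We make three routine changes.
\begin{itemize}
\item As in~\cite{PY91}, replace each variable by one copy per occurrence. Connect its copies by a bounded-degree graph with edge expansion at least $1$. For each edge $\{i,j\}$, add two fresh variables $\sigma',\sigma''$ and the equations $\sigma_i\sigma'\sigma''=1$ and $\sigma_j\sigma'\sigma''=1$. One of them fails whenever $\sigma_i\neq\sigma_j$. So the minimum number of violated equations is unchanged.
\item For each variable, add a \emph{trivial constraint} that involves only this variable and is always satisfied.
\item Add fresh variables with trivial constraints until the number of constraints is $m=g\lceil g^{1+b}\rceil$ for an integer $g$. For large formulas this at most doubles the number.
\end{itemize}
We now have $m=|\varphi|^{1+o(1)}$ constraints on $m'\leq m$ variables. Each equation has three distinct variables, and each variable lies in at most $D_0$ constraints. In the satisfiable case, some assignment violates at most $\zeta^2m$ constraints. Otherwise every assignment violates at least $c_0m$. Here $D_0$ and $c_0\in(0,1)$ are absolute constants. We may assume $3D_0g/m\leq1/2$.

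\textbf{The point sets.} For each constraint $e$ and each label $\ell\in\{1,2,3,4\}$, define vectors $v_e^A(\ell),v_e^B(\ell)\in\{0,\pm1\}^{m'}$ whose support is the set of variables of $e$.
\begin{itemize}
\item If $e$ is an equation, $v^A_e$ lists its four solutions, and $v_e^B$ lists the four sign patterns with product $+1$.
\item If $e$ is trivial, both lists contain each of the two signs twice.
\end{itemize}
For a uniform label, each vector has mean zero. Its covariance is the coordinate projection onto the variables of $e$.

Split the constraints into $g$ groups of size $m/g$. A \emph{selection} $q=(e_1,\dots,e_g)$ takes one constraint from each group. For $\ell\in\{1,2,3,4\}^g$, let
\[
z^A_q(\ell)=\sum_{i=1}^gv^A_{e_i}(\ell_i),\qquad z^B_q(\ell)=\sum_{i=1}^gv^B_{e_i}(\ell_i).
\]
Choose words $h(\ell)\in\{\pm1\}^{8g}$ with pairwise Hamming distance at least $g$. A greedy choice works, since a ball of radius $g$ contains fewer than $2^{6g}$ words. Number the pairs $(q,\chi)$, with $\chi\in\{\pm1\}^{8g}$, from $1$ to $T$, and let $n=2T\cdot4^g$. For each $t\in\{\pm1,\dots,\pm T\}$, where $|t|$ is the number of $(q,\chi)$, and each $\ell$, create the unit-weight points
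\[
a_{t,\ell}=\big(44nt,\ z^A_q(\ell),\ \zeta\,\chi\circ h(\ell)\big),\qquad b_{t,\ell}=\big(44nt,\ z^B_q(\ell),\ \zeta\,\chi\circ h(\ell)\big).
\]
Here $\circ$ is the coordinatewise product. The points of one set with the same $t$ form a \emph{cluster}. The first block of coordinates will force clusters to be matched, the second encodes the equations, and the third keeps the points of a cluster apart. Both sets have mean zero. Moreover,
\[
d=1+m'+8g=O(g^{2+b}),\qquad g\leq\log_2n=O(g\log g).
\]

\begin{claim}
\label{cl-kurt}
$\kappa(A),\kappa(B)=O(\zeta^{-4}g^b)$.
\end{claim}
\begin{proof}
We treat $A$; the proof for $B$ is the same. For a random point, the sign of $t$ is independent of $(q,\chi,\ell)$. The vector $\chi\circ h(\ell)$ is uniform and independent of $(q,\ell)$. So $\Sigma_A$ is diagonal. Its entries in the second block are at least $g/m$, because each constraint is selected with probability $g/m$.

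Let $w=(w_1,w_2,w_3)$ be the difference of two distinct points. Then $\|w\|^2\geq4\zeta^2g$. This follows from the third block if the points share a cluster, and from the first block otherwise. For a random point $z$, split $w^T\Sigma_A^{-1/2}z$ into three terms, one per block. The first has fourth moment $O(w_1^4)$, since $t^2\leq T^2\leq3\,\E t^2$. The third is a Rademacher sum, with fourth moment at most $3\|w_3\|^4$.

The vector $w_2$ has at most $6g$ nonzero entries, each of absolute value at most $2D_0$. Let $J$ be the number of constraints in the selection of $z$ that meet the support of $w_2$. The second term has absolute value at most $6D_0\sqrt{m/g}\,J$. The variable $J$ is a sum of independent indicators, one per group, and $\E J\leq6D_0g^2/m\leq6D_0$. Hence $\E J^4=O(g^2/m)$, and the second term has fourth moment $O(m)$. Dividing by $\|w\|^4$ gives $\kappa(A)=O(1+m/(\zeta^4g^2))=O(\zeta^{-4}g^b)$.
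\end{proof}

\begin{claim}
\label{cl-yes}
If $\varphi$ is satisfiable, then $\OPT\leq44\zeta^2g$.
\end{claim}
\begin{proof}
Take an assignment $\sigma$ that violates at most $\zeta^2m$ constraints. Let $R$ multiply the second block coordinatewise by $\sigma$ and fix the other blocks. If $e$ is satisfied, the list $\sigma\circ v^B_e$ is a permutation of the list $v_e^A$. Match clusters with the same $t$, and apply these permutations to each label $\ell_i$. For violated constraints use the identity permutation.

Given $q$, the $g$ summands of the error in the second block are independent and have mean zero. They vanish for satisfied constraints and have squared norm at most $12$ otherwise. So this block costs at most $12\zeta^2g$ on average. The third block costs at most $32\zeta^2g$.
\end{proof}

\begin{claim}
\label{cl-no}
There is an absolute constant $c_1\in(0,1)$ such that, if $\varphi$ is unsatisfiable, then $\sqrt{\OPT}\geq(c_1-3\zeta)\sqrt g$.
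\end{claim}
\begin{proof}
We may assume $\OPT\leq g$. By Birkhoff's theorem, the optimum is attained by an orthogonal matrix $R$ and a bijection.

\emph{The bijection respects clusters.} Every matched pair is at distance at most $\sqrt{ng}\leq n$. The last two blocks of any point together have norm at most $5g\leq5n$. Let $\mathbf e$ be the first coordinate vector. If $a_{t,\ell}$ is matched with $b_{t',\ell'}$, it follows that $\|t\mathbf e-t'R\mathbf e\|\leq11n/(44n)=1/4$. Comparing norms gives $|t|=|t'|$. Also $R\mathbf e$ is within $1/4$ of $(t/t')\mathbf e$, so the sign $t/t'$ is the same for all pairs. Hence each cluster is matched to a single cluster with the same selection $q$.

Let $z^A,z^B$ be the second blocks of a random matched pair. Let $G$ be the diagonal block of $R$ for these coordinates. The second block of the error is a sum of three vectors: $z^A-Gz^B$, a vector that is constant on each cluster, and a vector of norm at most $\zeta\sqrt{8g}$. The first has mean zero on each cluster, so adding the second cannot decrease its mean square. Therefore
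\begin{equation}
X:=\E\|z^A-Gz^B\|^2\leq\big(\sqrt{\OPT}+3\zeta\sqrt g\big)^2 .
\label{eq-X}
\end{equation}

\emph{The matrix $G$ is nearly diagonal.} Write $G=G_0+G_1$, where $G_0$ is the diagonal part. Let $U(q)$ be the set of variables in the selection $q$. The vector $z^A$ vanishes outside $U(q)$. Given $q$, the vector $z^B$ has mean zero and a diagonal covariance whose entries on $U(q)$ are at least $1$. So
\[
X\geq\sum_{i\neq j}G_{ij}^2\Pr[j\in U(q),\ i\notin U(q)]\geq\frac{g}{2m}\|G_1\|_F^2 .
\]
For the last step, note that $q$ contains the trivial constraint of $j$ with probability $g/m$. Given this, $i\in U(q)$ has probability at most $D_0g/m\leq1/2$. It follows that $\E\|G_1z^B\|^2\leq(D_0g/m)\|G_1\|_F^2\leq2D_0X$. Hence
\begin{equation}
\E\|z^A-G_0z^B\|^2\leq(1+\sqrt{2D_0})^2X .
\label{eq-diag}
\end{equation}

\emph{The diagonal gives an assignment.} Let $\sigma_j$ be the sign of $G_{jj}$, with $\sigma_j=1$ if $G_{jj}=0$. Let $e$ be one of the at least $c_0m$ equations that $\sigma$ violates. With probability at least $g/(2m)$, the selection contains $e$ and no other constraint that shares a variable with $e$. In that case $z^A$ and $\sigma\circ z^B$ are sign patterns on $e$ with opposite products. So some variable $j$ of $e$ has $|z_j^A-G_{jj}z^B_j|\geq1$.

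Within one selection, these equations have disjoint sets of variables. So the left side of~\eqref{eq-diag} is at least $c_0g/2$. By~\eqref{eq-X}, the claim holds with $c_1=\sqrt{c_0/2}/(1+\sqrt{2D_0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}]
Choose $\zeta<c_1/3$ with $44C\zeta^2<(c_1-3\zeta)^2$. By Claim~\ref{cl-kurt}, both sets have kurtosis at most $K\log^bn$ for a constant $K$. By Claims~\ref{cl-yes} and~\ref{cl-no}, the value of a $C$-approximation decides whether $\varphi$ is satisfiable. The instance can be built, and this value computed, in time polynomial in $n$ and $|\varphi|$. An algorithm as in the theorem would therefore decide $\varphi$ in time
\[
2^{O((g\log g)^{2+b-\delta})}=2^{m^{1-\Omega(1)}}=2^{o(|\varphi|)},
\]
which contradicts ETH.
\end{proof}

\section{Conclusion}

A rigid transformation of $\R^d$ is determined by about $d$ points. For a balanced instance with one sufficiently diffuse set, however, logarithmically many matched pairs and the unmatched data determine a near-optimal alignment. This gives a multiplicative approximation scheme whose exponent does not depend on $d$. Under ETH, the exponent is nearly optimal for kurtosis that is a large constant or a power of $\log n$.

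Several questions remain. The constants in our analysis are large, and we have not tested the algorithms experimentally. Our hard instances are not random, so log-concave samples might admit a polynomial-time constant-factor approximation against every $B$. With outliers we obtain only a constant factor, under an assumption that forces $A$ to be well conditioned. We do not know whether either restriction can be removed.

\end{document}
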